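\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{{\mathcal{X}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{The Approximability of Min-Max Regret\\ with Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under interval uncertainty, the midpoint heuristic approximates min-max regret within a factor of two. Under budgeted uncertainty, where at most $\Gamma$ out of $n$ costs may increase, it can be arbitrarily bad, and no constant-factor replacement has been known. We give a 2-approximation for every combinatorial problem that remains polynomially solvable with one additional cardinality constraint, including spanning trees, matroid bases and paths in acyclic graphs. For assignments, perfect matchings and general shortest paths, a randomized algorithm achieves the factor 2 if deviations are polynomially bounded, and $3+\varepsilon$ otherwise. We then determine what can be guaranteed for an arbitrary polynomially solvable nominal problem. For each constant $\Gamma$, the best possible factor is exactly $2-1/\Gamma$, unless P${}={}$NP. If $\Gamma$ is part of the input, the best factor that polynomially many calls to a nominal solver can give is $\Theta(\sqrt{n/\log n})$. Under the planted clique hypothesis, no constant factor is possible for minimum $s$-$t$ cuts.
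\end{abstract}

\section{Introduction}

\subsection{Motivation}

A decision that is made before its costs are known is often judged afterwards, by comparing it with the decision that would have been best. The min-max regret criterion asks for a solution that keeps this difference small in every scenario. The resulting problems are NP-hard for most classic nominal problems (see the survey \cite{ABV09}), so approximation algorithms are of central interest.

For interval uncertainty, Kasperski and Zieli\'nski \cite{KZ06} proved that an optimal solution for the midpoint scenario is a 2-approximation, whatever the nominal problem. Conde \cite{Con12} extended this to uncertainty sets with a point of symmetry, which include ellipsoids \cite{CG17}. Some loss cannot be avoided: with intervals, the spanning tree problem is APX-hard, and the assignment problem cannot be approximated below $4/3$ under the Unique Games Conjecture \cite{KZ26}. For a list of $K$ scenarios, the average scenario gives the factor $K$ \cite{ABV09}.

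Intervals allow all costs to be at their worst at once. The standard remedy is the budgeted uncertainty set of Bertsimas and Sim \cite{BS03}, in which at most $\Gamma$ costs increase. Its success in min-max optimization rests on their theorem that $n+1$ nominal problems suffice to find a robust solution. Much less is known for regret. The set generally has no point of symmetry, and the number of its scenarios is exponential. Poursoltani and Delage \cite{PD22} use such sets in two-stage linear regret problems. In their work on balanced regret, Goerigk and Hartisch \cite{GH21} observe that regret is rarely combined with budgeted uncertainty because of its complexity. They solve this combination in $O(n^5)$ time for multi-representative selection, and name approximability as a topic for further research. Their model contains budgeted regret as the case without a balancing stage. To our knowledge, no constant factor has been known in this case for spanning trees, paths or assignments.

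In this paper we ask whether the theorems of Kasperski--Zieli\'nski and of Bertsimas--Sim have a common extension: does a nominal solver suffice to approximate budgeted regret within a constant? For constant budgets it does, and we find the optimal factor. For general budgets it does not, and we find the optimal order of growth. However, if the solver can also handle a single cardinality constraint, then the factor 2 holds for all budgets.

Our main algorithm starts from the randomized regret problem. Mastin, Jaillet and Chin \cite{MJC15} introduced this relaxation and solved it for interval and discrete uncertainty. It provides lower bounds in \cite{GS17}, and Ganesh, Maggs and Panigrahi \cite{GMP23} use such a linear program with approximate separation for NP-hard problems with interval costs. With budgeted uncertainty, its integrality gap can be as large as $n$. We therefore do not compare our solution with the relaxation alone. We use the fractional solution to scale down the deviations, and then solve a min-max problem. The regret of the result is at most the \emph{sum} of the deterministic and the randomized optimum.

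\subsection{Formal Problem Definition}

We write $[n]=\{1,\ldots,n\}$ and $[v]_+=\max\{0,v\}$. Binary vectors are identified with subsets of $[n]$, and $w(S)=\sum_{i\in S}w_i$. Let $\emptyset\neq\X\subseteq\{0,1\}^n$ be the set of feasible solutions, where $n\ge2$. A \emph{nominal solver} returns a minimizer of $\pmb{c}^\top\pmb{x}$ over $\X$ for any rational $\pmb{c}\ge0$.

We are given nonnegative integer vectors $\hat{\pmb{c}}$ of nominal costs and $\pmb{d}$ of deviations, and a budget $\Gamma\in[n]$. The uncertainty set is
\[ \cU=\Big\{\pmb{c} : c_i=\hat{c}_i+d_i\delta_i\ \forall i\in[n],\ \pmb{\delta}\in\{0,1\}^n,\ \sum_{i\in[n]}\delta_i\le\Gamma\Big\}\,. \]
For $\pmb{p},\pmb{q}\in[0,1]^n$, we define
\begin{equation}\label{eq:rho}
\rho(\pmb{p},\pmb{q})=\max_{\pmb{c}\in\cU}\pmb{c}^\top(\pmb{p}-\pmb{q})
=\hat{\pmb{c}}^\top(\pmb{p}-\pmb{q})+\max_{|S|\le\Gamma}\sum_{i\in S}d_i[p_i-q_i]_+
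\end{equation}
and $R(\pmb{p})=\max_{\pmb{y}\in\X}\rho(\pmb{p},\pmb{y})$. The \emph{budgeted regret problem} is
\[ \OPT=\min_{\pmb{x}\in\X}R(\pmb{x})\,. \]
Throughout, $\pmb{x}^*$ denotes an optimal solution. An $\alpha$-approximation finds $\pmb{x}\in\X$ with $R(\pmb{x})\le\alpha\,\OPT$; a randomized one does so with probability at least $2/3$. The case $\Gamma=n$ is interval regret. Relaxing $\pmb{\delta}$ to $[0,1]^n$ does not change $\rho$. Maximizing $\rho(\pmb{p},\pmb{y})$ over $\pmb{y}\in\X$ is called the \emph{adversarial problem}.

Three examples with $\Gamma=1$ show why the usual approaches fail. First, let there be two disjoint solutions. One has three items with $(\hat{c}_i,d_i)=(0,1)$, the other has one item with $(1,0)$. Their regrets are 0 and 1, but the midpoint costs $\hat{\pmb{c}}+\pmb{d}/2$ prefer the latter. Second, let us choose between an item with $(0,M)$ and an item with $(1,0)$, while a third item with $(0,M)$ must always be packed. Both the nominal and the min-max solution choose the first item and have regret $M-1$, whereas $\OPT=1$. Third, as in \cite{MJC15}, let us choose one out of $n$ items with $(0,1)$. Then $\OPT=1$, but the uniform mixture $\pmb{p}$ has $R(\pmb{p})=1/n$.

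\begin{table}[htb]
\centering\small
\caption{Approximation factors for budgeted regret. Factors marked with $^*$ use randomization.\label{tab:results}}
\begin{tabular}{llll}
nominal problem & factor & lower bound & Theorem\\\midrule
solvable with a cardinality constraint & $2$ & tight unless P${}={}$NP & \ref{th:two}, \ref{th:hard}\\
matroid bases, acyclic paths & $2$ & & \ref{th:matroid}\\
matchings, paths (polynomial $\pmb{d}$) & $2\,^*$ & & \ref{th:matching}\\
matchings, paths (any $\pmb{d}$) & $3+\varepsilon\,^*$ & & \ref{th:matching}\\
$s$-$t$ cuts & $O(\sqrt{n/\log n})$ & no constant (planted clique) & \ref{th:cut}, \ref{th:sqrt}\\
any, with a solver, constant $\Gamma$ & $2-1/\Gamma$ & tight unless P${}={}$NP & \ref{th:const}, \ref{th:hard}\\
any, with a solver & $O(\sqrt{n/\log n})$ & tight for black-box access & \ref{th:sqrt}, \ref{th:oracle}
\end{tabular}
\end{table}

Table~\ref{tab:results} summarizes our results. In Section~\ref{sec:general}, we prove the rounding lemma and derive the general 2-approximation. In Section~\ref{sec:problems}, we apply the method to matroids, dynamic programs, matchings and paths, and show that cuts behave differently. In Section~\ref{sec:any}, we assume nothing but a nominal solver and prove matching upper and lower bounds, first for constant and then for arbitrary budgets. Section~\ref{sec:conclusions} states what remains open.

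\section{Problem Properties and Solution Method}\label{sec:general}

\subsection{Problem Properties}

The function $\rho$ is a maximum of linear functions of $\pmb{p}-\pmb{q}$ with nonnegative coefficients. Hence it is convex, non-decreasing in $\pmb{p}$, non-increasing in $\pmb{q}$, and satisfies $\rho(\pmb{p},\pmb{y})\le\rho(\pmb{p},\pmb{q})+\rho(\pmb{q},\pmb{y})$. Maximizing over $\pmb{y}\in\X$ gives
\begin{equation}\label{eq:triangle}
R(\pmb{p})\le\rho(\pmb{p},\pmb{q})+R(\pmb{q})\,.
\end{equation}
We take fractional solutions from the polytope
\[ \cP=\{\pmb{p}\in[0,1]^n:\pmb{p}\ge\pmb{q}\text{ for some }\pmb{q}\in\operatorname{conv}(\X)\}\,, \]
whose vertices are the supersets of feasible solutions. Any linear function $\pmb{v}$ can be minimized over $\cP$ with one nominal problem: solve it for the costs $[v_i]_+$ and add all items with $v_i<0$.

\begin{lemma}\label{lem:round}
Given $\pmb{p}\in\cP$, a solution $\pmb{x}\in\X$ with $R(\pmb{x})\le\OPT+R(\pmb{p})$ can be found by solving $n+1$ nominal problems.
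\end{lemma}
\begin{proof}
For binary $x_i$, we have $[x_i-p_i]_+=(1-p_i)x_i$. Setting $d'_i=(1-p_i)d_i$, we obtain
\[ \rho(\pmb{x},\pmb{p})=\hat{\pmb{c}}^\top\pmb{x}+\max_{|S|\le\Gamma}\sum_{i\in S}d'_ix_i-\hat{\pmb{c}}^\top\pmb{p}\,. \]
Up to a constant, this is the objective of a min-max problem with budgeted uncertainty. By \cite{BS03}, a minimizer $\pmb{x}\in\X$ is found among the nominal optima for the costs $\hat{c}_i+[d'_i-\pi]_+$ with $\pi\in\{0,d'_1,\ldots,d'_n\}$. Let $\pmb{p}\ge\sum_{\pmb{y}\in\X}\lambda_{\pmb{y}}\pmb{y}$, where the right-hand side is a convex combination. By monotonicity and convexity,
\[ \rho(\pmb{x},\pmb{p})\le\rho(\pmb{x}^*,\pmb{p})\le\sum_{\pmb{y}\in\X}\lambda_{\pmb{y}}\,\rho(\pmb{x}^*,\pmb{y})\le\OPT\,. \]
The claim follows from \eqref{eq:triangle}.
\end{proof}

To find a good $\pmb{p}$, we need to understand the adversarial problem for fractional solutions. We define
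\[ a(\pmb{q})=\hat{\pmb{c}}^\top\pmb{q}-\min_{\pmb{y}\in\X}\hat{\pmb{c}}^\top\pmb{y}
\qquad\text{and}\qquad
G_w(\pmb{y})=\max\{w(S):S\cap\pmb{y}=\emptyset,\ |S|\le\Gamma\}\,. \]
Note that $a\ge0$ on $\cP$, and that $a(\pmb{x}^*)\le\OPT$ because $\hat{\pmb{c}}\in\cU$. By \eqref{eq:rho},
\begin{equation}\label{eq:adv}
\rho(\pmb{p},\pmb{y})=a(\pmb{p})+G_w(\pmb{y})-a(\pmb{y})\quad\text{for all }\pmb{y}\in\X,\text{ where }w_i=d_ip_i\,.
\end{equation}

\begin{lemma}\label{lem:prefix}
Let $w_1\ge\ldots\ge w_n\ge0$ and $f:\X\to\mathbb{R}$. A maximizer of $G_w-f$ over $\X$ is obtained by solving
\begin{equation}\label{eq:prefix}
\max\big\{w([j]\setminus\pmb{y})-f(\pmb{y}):\pmb{y}\in\X,\ |\pmb{y}\cap[j]|\ge j-\Gamma\big\}
\end{equation}
for each $j\in[n]$ and choosing the best result.
\end{lemma}
\begin{proof}
The constraint states that $|[j]\setminus\pmb{y}|\le\Gamma$, which implies $w([j]\setminus\pmb{y})\le G_w(\pmb{y})$. For each $\pmb{y}$, equality holds for the largest $j$ that satisfies the constraint.
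\end{proof}

\subsection{Solution Method}

An \emph{adversary} is a routine that receives a rational $\pmb{p}\in\cP$ and returns a pair $(\pmb{c},\pmb{y})\in\cU\times\X$. We call $\pmb{c}^\top(\pmb{p}-\pmb{y})$ the \emph{value} of its answer. For a given $\pmb{y}$, a scenario of value $\rho(\pmb{p},\pmb{y})$ is found by sorting. The second part of the next result shows that an adversary only needs to be accurate on solutions of nearly optimal nominal cost.

\begin{theorem}\label{th:frame}
Let a nominal solver and an adversary be given. With polynomially many calls to them and polynomial additional time, we can find $\pmb{x}\in\X$ with the following properties.
\begin{enumerate}
\item[(a)] If the value $v$ of the adversary always satisfies $v\ge R(\pmb{p})-\frac12$, then $R(\pmb{x})\le2\,\OPT$.
\item[(b)] If it always satisfies $\rho(\pmb{p},\pmb{z})\le\alpha v+\beta a(\pmb{z})$ for all $\pmb{z}\in\X$, where $\alpha,\beta\ge0$, then $R(\pmb{x})\le(2+\alpha+\beta)\,\OPT$.
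\end{enumerate}
\end{theorem}
\begin{proof}
We use two facts on polytopes that are defined by inequalities of polynomial encoding length \cite[Chapter~6]{GLS88}. Separation reduces in polynomial time to linear optimization. Given a separation oracle, the ellipsoid method finds a point of the polytope or proves that it is empty in polynomial time. By the first fact, we can separate over $\cP$.

For an integer $\tau\ge0$, we run the ellipsoid method on
\[ \cP_\tau=\{\pmb{p}\in\cP:\pmb{c}^\top(\pmb{p}-\pmb{y})\le\tau\ \ \forall(\pmb{c},\pmb{y})\in\cU\times\X\}\,. \]
Each point $\pmb{p}$ that the method queries or returns is treated as follows. If $\pmb{p}\notin\cP$, we separate it from $\cP$. Otherwise, we call the adversary. If the value exceeds $\tau$, its answer is a violated inequality of $\cP_\tau$. If not, we stop, and call the run successful with result $\pmb{p}$.

In an unsuccessful run, all answers were valid for a separation oracle, and so $\cP_\tau=\emptyset$. In particular, $\pmb{x}^*\notin\cP_\tau$, which means $\OPT>\tau$. The run for $\tau=\hat{c}([n])+d([n])$ is therefore successful. By binary search, we find a successful $\tau$ such that $\tau=0$ or the run for $\tau-1$ was unsuccessful. As $\OPT$ is a nonnegative integer, $\tau\le\OPT$. We thus have a point $\pmb{p}\in\cP$ for which the adversary returned a value $v\le\OPT$. Let $\pmb{x}$ be the solution that Lemma~\ref{lem:round} gives for this point.

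In case (a), we have $R(\pmb{x})\le2\,\OPT+\frac12$, and the claim follows because $R(\pmb{x})$ is an integer. In case (b), we use \eqref{eq:triangle} and the assumption for $\pmb{z}=\pmb{x}^*$ to find
\[ R(\pmb{p})\le\rho(\pmb{p},\pmb{x}^*)+\OPT\le\alpha v+\beta a(\pmb{x}^*)+\OPT\le(1+\alpha+\beta)\,\OPT\,. \qedhere \]
\end{proof}

\begin{theorem}\label{th:two}
Assume that $\min\{\pmb{c}^\top\pmb{y}:\pmb{y}\in\X,\ |\pmb{y}\cap J|\ge k\}$ can be solved in polynomial time for all $\pmb{c}\ge0$, $J\subseteq[n]$ and integers $k$. Then budgeted regret has a polynomial-time 2-approximation, where $\Gamma$ is part of the input.
\end{theorem}
\begin{proof}
The case $k=0$ gives a nominal solver. For $f=a$, problem \eqref{eq:prefix} amounts to minimizing $\hat{c}(\pmb{y})+w(\pmb{y}\cap[j])$ under one cardinality constraint. By \eqref{eq:adv} and Lemma~\ref{lem:prefix}, we can solve the adversarial problem exactly, so Theorem~\ref{th:frame}(a) applies.
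\end{proof}

\section{Budgeted Regret for Trees, Paths, Matchings and Cuts}\label{sec:problems}

\subsection{Matroids and Dynamic Programs}

An \emph{acyclic network} is an acyclic digraph with nodes $s$ and $t$ in which some arcs are labeled with an item, such that no item occurs twice on a path. It describes the set $\X$ of label sets of its $s$-$t$ paths. This covers shortest paths in acyclic graphs, decision diagrams, and minimum knapsack problems with polynomially bounded weights.

\begin{theorem}\label{th:matroid}
Budgeted regret has a deterministic polynomial-time 2-approximation if $\X$ is described by an acyclic network, or if $\X$ is the set of bases of a matroid with an independence oracle. In particular, this holds for spanning trees.
\end{theorem}
\begin{proof}
We verify the assumption of Theorem~\ref{th:two}. In an acyclic network, we compute in topological order a cheapest path to each node for each number of labels from $J$. In a matroid of rank $r\ge k$, the bases with $|\pmb{y}\cap J|\ge k$ are the independent sets of size $r$ with at most $r-k$ items outside of $J$. The latter condition defines a second matroid, and a cheapest common independent set of given size can be found in polynomial time \cite[Chapter~41]{Sch03}.
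\end{proof}

\subsection{Matchings and Shortest Paths}

Now let the items be the edges of a graph, and let $\X$ consist of its perfect matchings. We need two known results.

First, a perfect matching of prescribed weight can be found, if there is one, in randomized time polynomial in the size of the graph and in the magnitude of the integer weights \cite{MVV87}. Weights of either sign are allowed, as all perfect matchings have the same size. Given integers $v_i$, we use the weight $(n+1)v_i+1$ for $i\in J$ and $(n+1)v_i$ otherwise, and try all target values. This minimizes $v(\pmb{y})$ subject to $|\pmb{y}\cap J|\ge k$ in randomized pseudopolynomial time. By repetition, the error probability is exponentially small.

Second, Edmonds' algorithm gives an optimal dual solution for the perfect matching polytope with costs $\hat{\pmb{c}}$ \cite[Chapters~25 and~26]{Sch03}. By linear programming duality, it yields a representation
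\begin{equation}\label{eq:slack}
a(\pmb{y})=\sum_{j\in[m]}\lambda_j\sigma_j(\pmb{y})\qquad\forall\pmb{y}\in\X
\end{equation}
with $\pmb{\lambda}\ge0$ and $m$ polynomial in $n$. Here, each $\sigma_j$ is the slack of a nonnegativity constraint or of an odd cut constraint. It is an affine function with coefficients in $\{0,1\}$ and takes values in $\{0,\ldots,n\}$ on $\X$.

\begin{lemma}\label{lem:matching}
Let $\pmb{p}\in\cP$, $w_i=d_ip_i$ and $0<\varepsilon\le\frac12$. In randomized time polynomial in the input size and $1/\varepsilon$, we can find a perfect matching $\pmb{y}$ with
\[ \rho(\pmb{p},\pmb{y})\ge\rho(\pmb{p},\pmb{z})-\varepsilon G_w(\pmb{z})\qquad\forall\pmb{z}\in\X\,. \]
\end{lemma}
\begin{proof}
For each positive $\omega\in\{w_1,\ldots,w_n\}$, we set
\[ \eta=\frac{\varepsilon\omega}{n(m+1)},\qquad
\tilde{w}_i=\eta\Big\lfloor\frac{\min\{w_i,\omega\}}{\eta}\Big\rfloor,\qquad
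\tilde{\lambda}_j=\eta\Big\lceil\frac{\min\{\lambda_j,2n\omega\}}{\eta}\Big\rceil \]
and $\tilde{a}=\sum_j\tilde{\lambda}_j\sigma_j$. After division by $\eta$, all coefficients are integers bounded by a polynomial in $n$ and $1/\varepsilon$. Using Lemma~\ref{lem:prefix}, we can therefore compute a maximizer $\pmb{y}^\omega$ of $G_{\tilde{w}}-\tilde{a}$. Among these matchings and one optimal matching for $\hat{\pmb{c}}$, we return one that maximizes $G_w-a$. By \eqref{eq:adv}, it suffices to show for each $\pmb{z}\in\X$ that some candidate has $G_w-a$ at least $(1-\varepsilon)G_w(\pmb{z})-a(\pmb{z})$.

If $G_w(\pmb{z})\le a(\pmb{z})$, the nominal optimum has this property. Otherwise, let $\omega=\max_{i\notin\pmb{z}}w_i$, so that $0<\omega\le G_w(\pmb{z})$. No weight outside of $\pmb{z}$ is truncated, which gives $G_{\tilde{w}}(\pmb{z})\ge G_w(\pmb{z})-n\eta$. Furthermore, $\tilde{a}(\pmb{z})\le a(\pmb{z})+mn\eta$. Hence,
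\begin{equation}\label{eq:sur}
G_{\tilde{w}}(\pmb{y}^\omega)-\tilde{a}(\pmb{y}^\omega)\ge G_w(\pmb{z})-a(\pmb{z})-\varepsilon\omega>-\omega\,.
\end{equation}
As $G_{\tilde{w}}\le n\omega$, it follows that $\tilde{a}(\pmb{y}^\omega)<2n\omega$. The slacks are nonnegative integers, so $\sigma_j(\pmb{y}^\omega)=0$ whenever $\lambda_j>2n\omega$. All other multipliers were rounded up, and thus $a(\pmb{y}^\omega)\le\tilde{a}(\pmb{y}^\omega)$. Together with $G_w\ge G_{\tilde{w}}$ and \eqref{eq:sur}, this proves the claim.
\end{proof}

\begin{theorem}\label{th:matching}
Consider budgeted regret for assignments, perfect matchings, or $s$-$t$ paths in directed or undirected graphs. There is a randomized 2-approximation that runs in time polynomial in the input size and $\max_id_i$. There is also a randomized $(3+\varepsilon)$-approximation that runs in time polynomial in the input size and $1/\varepsilon$.
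\end{theorem}
\begin{proof}
For perfect matchings, which include assignments, we use Lemma~\ref{lem:matching} as the adversary. With high probability, all of its polynomially many answers are correct. As $G_w(\pmb{z})\le d([n])$, the choice $\varepsilon=1/(2d([n])+2)$ satisfies Theorem~\ref{th:frame}(a). This gives the first claim.

For the second claim, note that $G_w(\pmb{z})\le\rho(\pmb{p},\pmb{z})+a(\pmb{z})$ by \eqref{eq:adv}. Therefore,
\[ (1-\varepsilon)\rho(\pmb{p},\pmb{z})\le\rho(\pmb{p},\pmb{y})+\varepsilon a(\pmb{z})\,. \]
Theorem~\ref{th:frame}(b) gives the factor $2+\frac{1+\varepsilon}{1-\varepsilon}\le3+4\varepsilon$, and we rescale $\varepsilon$.

We now turn to paths. As $\rho$ is monotone, neither $R$ nor $\OPT$ changes if we add supersets of paths to $\X$, and replacing such a superset by a path contained in it does not increase the regret. It thus suffices to consider the sets that consist of an $s$-$t$ path and node-disjoint cycles. They correspond to perfect matchings by the following standard constructions, in which all auxiliary edges have $\hat{c}_i=d_i=0$.

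In the directed case, we delete the arcs that enter $s$ or leave $t$. We create nodes $v^+$ for $v\neq t$ and $v^-$ for $v\neq s$, represent arc $(u,v)$ by the edge $u^+v^-$, and add an auxiliary edge $v^+v^-$ for each $v\neq s,t$.

In the undirected case, $s$ and $t$ have one copy each, and every other node has two copies joined by an auxiliary edge. Each edge $uv$ is represented by the middle edge of a new path of length three. One end of this path is joined to all copies of $u$, and the other end to all copies of $v$. The perfect matchings then represent exactly the edge sets with degree one at $s$ and $t$, and degree zero or two elsewhere.
\end{proof}

\subsection{Problem Hardness for Cuts}

With interval uncertainty, the midpoint heuristic also gives the factor 2 for minimum $s$-$t$ cuts. We show that this is unlikely to carry over to budgets. We use the \emph{planted clique hypothesis} for all constant edge probabilities, as in \cite{HWX15}. It implies that for each constant $q\in(0,\frac12]$, no randomized polynomial-time test distinguishes with constant advantage between the random graph $\mathcal{G}(N,q)$ and this graph with a clique added on $\lceil N^{1/3}\rceil$ random nodes.

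\begin{theorem}\label{th:cut}
Under the planted clique hypothesis, budgeted regret for $s$-$t$ cuts in directed graphs has no randomized polynomial-time approximation with a constant factor.
\end{theorem}
\begin{proof}
Assume that there is an $\alpha$-approximation for an integer $\alpha\ge1$. We set
\[ L=2\alpha+3,\quad D=2L,\quad q=\frac{1}{4L^3},\quad k=\lceil N^{1/3}\rceil,\quad U=k(k-1),\quad\Gamma=\frac U2\,, \]
so that $D\Gamma=LU$. Let $(V,E_0)$ be drawn from $\mathcal{G}(N,q)$. The input $(V,E)$ is either this graph, or results from it by adding a clique on a set $Q$ of $k$ nodes.

We construct a digraph on $\{s,t\}\cup V\cup E$. It has an arc $(s,e)$ with $(\hat{c},d)=(0,D)$ for each $e\in E$, an arc $(e,v)$ with $(LU,0)$ for both endpoints $v$ of $e$, and an arc $(v,t)$ with $(k-1,0)$ for each $v\in V$. A cut consists of the arcs that leave a set $\{s\}\cup W\cup F$ with $W\subseteq V$ and $F\subseteq E$. For cuts $\pmb{x}=(W,F)$ and $\pmb{y}=(W',F')$, we have
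\[ \rho(\pmb{x},\pmb{y})=\hat{c}(\pmb{x})-\hat{c}(\pmb{y})+D\min\{\Gamma,|F'\setminus F|\}\,. \]
We call a cut \emph{cheap} if its nominal cost is below $LU$. In this case, $|W|<Lk$, and all edges of $F$ lie within $W$.

By the Chernoff bound, the probability that some set of $Lk$ nodes spans more than $qL^2k^2$ edges of $E_0$ is at most $N^{Lk}\exp(-qL^2k^2/6)=o(1)$. Note that $qL^2k^2=k^2/(2D)\le U/D$. So we may assume that
\begin{equation}\label{eq:sparse}
D\,|F\cap E_0|\le U\qquad\text{for every cheap cut }(W,F)\,.
\end{equation}

Suppose that the clique was added, and let $\pmb{z}$ be the cut given by $Q$ and its $\Gamma$ edges. Then $\hat{c}(\pmb{z})=U$. If $\pmb{y}$ is not cheap, then $\rho(\pmb{z},\pmb{y})\le U-LU+D\Gamma=U$. If $\pmb{y}$ is cheap, then $\rho(\pmb{z},\pmb{y})\le2U$ by \eqref{eq:sparse}. Hence, $\OPT\le2U$, and with probability at least $2/3$ the algorithm returns $\pmb{x}=(W,F)$ with $R(\pmb{x})\le2\alpha U$. Comparing $\pmb{x}$ with $(\emptyset,\emptyset)$ shows that $\pmb{x}$ is cheap. Comparing it with $\pmb{z}$ gives $-U+D(\Gamma-|F|)\le2\alpha U$, that is, $D|F|\ge2U$.

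If no clique was added, then \eqref{eq:sparse} rules out a cheap cut with $D|F|\ge2U$. Testing the output for this property thus distinguishes the two cases.
\end{proof}

\section{Budgeted Regret for Arbitrary Nominal Problems}\label{sec:any}

\subsection{Constant Budgets}

If $\Gamma$ is constant, the adversarial problem can be solved by enumerating $\cU$, and Theorem~\ref{th:frame} gives the factor 2. A different method gives the optimal factor. It identifies the items of $\pmb{x}^*$ with large deviation exactly, even though there may be many of them.

\begin{theorem}\label{th:const}
For every $\X$, a solution with regret at most $(2-1/\Gamma)\,\OPT$ can be found with $n^{O(\Gamma)}$ calls to a nominal solver and $n^{O(\Gamma)}$ further arithmetic operations.
\end{theorem}
\begin{proof}
For $|S|\le\Gamma$, we define $g(S)=\max_{\pmb{y}\in\X}\big(d(S\setminus\pmb{y})-\hat{c}(\pmb{y})\big)$. Each of these values requires one nominal problem. We have
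\begin{equation}\label{eq:g}
R(\pmb{x})=\hat{c}(\pmb{x})+\max\{g(S):S\subseteq\pmb{x},\ |S|\le\Gamma\}\qquad\forall\pmb{x}\in\X\,,
\end{equation}
and $g(S)\le g(S_0)+d(S\setminus S_0)$ for $S_0\subseteq S$. As we can evaluate $R$, it suffices to generate a list that contains a solution of the required quality.

Let $C=\hat{c}(\pmb{x}^*)$, and consider the sets
\[ H=\{i:d_i>\OPT/\Gamma\},\qquad A=\{i:C+g(\{i\})\le\OPT\},\qquad H^*=H\cap\pmb{x}^*\,. \]
Both $H$ and $A$ are defined by a threshold on known values. We try all of the at most $(n+1)^2$ possibilities, and so may assume that they are known. By \eqref{eq:g}, we have $\pmb{x}^*\subseteq A$.

For $Z\subseteq H$, let $\pmb{x}^Z$ be a solution of minimum nominal cost with $\pmb{x}^Z\subseteq A$ and $\pmb{x}^Z\cap H\subseteq Z$. Let $\nu(Z)$ denote this cost, with $\nu(Z)=\infty$ if there is no such solution. This is one nominal problem, in which forbidden items receive a sufficiently large cost. Note that $\nu(Z)\le C$ whenever $H^*\subseteq Z$.

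We first show that $\pmb{x}=\pmb{x}^{H^*}$ has the required regret. Let $S\subseteq\pmb{x}$ with $|S|\le\Gamma$. If $S=\emptyset$, then $\hat{c}(\pmb{x})+g(S)\le C+g(\emptyset)\le\OPT$. Otherwise, let $S_0=S\cap H$ if this set is nonempty, and let $S_0$ consist of any one item of $S$ if not. In the first case $S_0\subseteq\pmb{x}^*$, and in the second case its item belongs to $A$. In both cases, $C+g(S_0)\le\OPT$. The set $S\setminus S_0$ has at most $\Gamma-1$ items, none of which is in $H$. Hence,
\[ \hat{c}(\pmb{x})+g(S)\le C+g(S_0)+d(S\setminus S_0)\le\OPT+(\Gamma-1)\frac{\OPT}{\Gamma}\,. \]

It remains to find $H^*$. We claim that
\begin{equation}\label{eq:few}
\nu(Z)\le C\quad\Longrightarrow\quad|H^*\setminus Z|\le\Gamma-1\,.
\end{equation}
Otherwise, $\pmb{x}^*\setminus\pmb{x}^Z$ would contain $\Gamma$ items of $H$, and $\rho(\pmb{x}^*,\pmb{x}^Z)>C-\nu(Z)+\OPT\ge\OPT$.

We construct a sequence that starts with $Z_0=H$ and ends with the empty set. Given $Z_j$, let $Z_{j+1}$ minimize $\nu$ among all $Z\subseteq H$ with $|Z|=|Z_j|-1$ and $|Z\triangle Z_j|\le2\Gamma-1$. We have $\nu(Z_0)\le C$. Suppose that $\nu(Z_j)\le C$ and $|Z_j|>|H^*|$. We can then add the items of $H^*\setminus Z_j$ to $Z_j$ and remove $|H^*\setminus Z_j|+1$ items of $Z_j\setminus H^*$. The resulting set contains $H^*$, and by \eqref{eq:few} it is a candidate for $Z_{j+1}$. So $\nu(Z_{j+1})\le C$.

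By induction, the member $Z_j$ with $|Z_j|=|H^*|$ satisfies $\nu(Z_j)\le C$. By \eqref{eq:few}, it has $|Z_j\triangle H^*|\le2\Gamma-2$. We list $\pmb{x}^Z$ for all $Z$ within this distance of some member of the sequence. This list has size $n^{O(\Gamma)}$ and contains $\pmb{x}^{H^*}$.
\end{proof}

For $\Gamma=1$, this algorithm is exact. We now show that its factor is optimal for every other budget as well. The use of Ramsey's theorem follows the hardness proof for vector scheduling in \cite{CK04}.

\begin{theorem}\label{th:hard}
Let $\Gamma\ge2$ be constant. Unless P${}={}$NP, budgeted regret has no polynomial-time approximation with a factor below $2-1/\Gamma$, even if $\X$ is described by an acyclic network and all data are at most $3\Gamma$. In particular, the factor 2 in Theorem~\ref{th:two} cannot be replaced by a smaller constant.
\end{theorem}
\begin{proof}
For every $\varepsilon>0$, it is NP-hard to approximate a maximum independent set in a graph $(V,E)$ within $|V|^{1-\varepsilon}$ \cite{Zuc07}. Given such a graph and $k\in[|V|]$, we use the items in Table~\ref{tab:red}.

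\begin{table}[htb]
\centering
\caption{Item costs in the proof of Theorem~\ref{th:hard}.\label{tab:red}}
\begin{tabular}{l|ccc}
$i$ & $v\in V$ & $b$ & $b'$\\\midrule
$\hat{c}_i$ & $0$ & $\Gamma-1$ & $0$\\
$d_i$ & $1$ & $0$ & $3\Gamma$
\end{tabular}
\end{table}

The feasible solutions are $\pmb{x}_W=W\cup\{b\}$ for all $W\subseteq V$ with $|W|=k$, and $\pmb{y}_Q=(V\setminus Q)\cup\{b'\}$ for all cliques $Q$ of size $\Gamma$. Solutions of the first type are described by an acyclic network that scans $V$ and counts the chosen nodes. For each of the at most $|V|^\Gamma$ solutions of the second type, we add a separate path. We have
\[ \rho(\pmb{x}_W,\pmb{x}_{W'})\le\Gamma,\qquad\rho(\pmb{x}_W,\pmb{y}_Q)=\Gamma-1+|W\cap Q|,\qquad\rho(\pmb{y}_Q,\pmb{x}_W)\ge2\Gamma+1\,. \]
We try all values of $k$, and consider the case that $k$ is the independence number. An independent set meets each clique at most once, so $\OPT\le\Gamma$. An algorithm with a factor below $2-1/\Gamma$ returns a solution with regret below $2\Gamma-1$. This must be some $\pmb{x}_W$ where $W$ contains no clique of size $\Gamma$.

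In a graph with at least $h^{\Gamma-1}$ nodes and no such clique, we can find $h$ independent nodes in polynomial time. This is trivial for $\Gamma=2$. For $\Gamma>2$, we recurse into the neighborhood of a node of degree at least $h^{\Gamma-2}$ if there is one, and choose nodes greedily otherwise. Applied to $W$, this yields $\lfloor k^{1/(\Gamma-1)}\rfloor$ independent nodes. We have thus approximated the independent set problem within $2|V|^{1-1/(\Gamma-1)}$, which implies P${}={}$NP.
\end{proof}

\subsection{Arbitrary Budgets}

If $\Gamma$ is part of the input, we can no longer enumerate all sets of attacked items. Instead, we cover each of them by few members of a small family.

\begin{lemma}\label{lem:cover}
Let $\ell=\lceil\log_2n\rceil$ and $m=\lceil\sqrt{n/\ell}\,\rceil$. In polynomial time, we can construct a family $\cB$ of subsets of $[n]$ of size at most $\Gamma$, such that every $S\subseteq[n]$ with $|S|\le\Gamma$ is covered by at most $3m$ members of $\cB$.
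\end{lemma}
\begin{proof}
If $\Gamma<m$, we take all singletons. Otherwise, let $k=\lfloor\Gamma/m\rfloor\ge\Gamma/(2m)$. We partition $[n]$ into $m$ groups, each consisting of $\ell$ cells with at most $m$ items. Let $\cB$ contain all unions of at most $k$ cells from the same group. Then $|\cB|\le m2^\ell\le2mn$. If $S$ has $h$ items in a group, they are covered by $\lceil h/k\rceil\le1+h/k$ members. In total, we need at most $m+\Gamma/k\le3m$ members.
\end{proof}

\begin{theorem}\label{th:sqrt}
For every $\X$, budgeted regret can be approximated within $O(\sqrt{n/\log n})$ in deterministic polynomial time with polynomially many calls to a nominal solver.
\end{theorem}
\begin{proof}
Let $\pmb{p}\in\cP$ and $w_i=d_ip_i$. With one nominal problem for each $B\in\cB$, we compute
\[ v=\max_{B\in\cB}\ \max_{\pmb{y}\in\X}\big(a(\pmb{p})+w(B\setminus\pmb{y})-a(\pmb{y})\big)\,. \]
The adversary returns the maximizing $\pmb{y}$ and the scenario that increases the costs on $B\setminus\pmb{y}$. This answer has value $v$. For $\pmb{z}\in\X$, let $b=a(\pmb{z})-a(\pmb{p})\le a(\pmb{z})$. Then $w(B\setminus\pmb{z})\le v+b$ for all $B\in\cB$, and Lemma~\ref{lem:cover} gives $G_w(\pmb{z})\le3m(v+b)$. By \eqref{eq:adv},
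\[ \rho(\pmb{p},\pmb{z})=G_w(\pmb{z})-b\le3mv+(3m-1)a(\pmb{z})\,. \]
Theorem~\ref{th:frame}(b) gives the factor $6m+1$.
\end{proof}

This order is optimal, without any complexity assumption. We hide a random solution from the algorithm, as is common in oracle lower bounds. The same order is known for the diameter of a convex body \cite{BGKKLS01} and for constrained submodular minimization \cite{SF11}. In our case, the hidden solution must have by far the smallest regret, while being optimal for any fixed cost vector only with small probability.

\begin{theorem}\label{th:oracle}
Let $\kappa\ge1$ be constant. Every randomized algorithm for budgeted regret that accesses $\X$ only through $n^\kappa$ calls to a nominal solver has approximation factor $\Omega(\sqrt{n/\log n})$ for infinitely many $n$. This holds even if its running time is unlimited and the solver accepts costs of any sign.
\end{theorem}
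\begin{proof}
Let $m$ be a large multiple of 8, and set
\[ k=\lceil(6\kappa+6)\ln m\rceil,\qquad\Gamma=km,\qquad N=km^2,\qquad n=2N\,. \]
There are $N$ \emph{risky} items with $(\hat{c}_i,d_i)=(0,m)$ and $N$ \emph{safe} items with $(8,0)$. Both types are indexed by $[N]$. For $A,B\subseteq[N]$, the solution $(A,B)$ packs the risky items outside of $A$ and the safe items in $B$. Then
\[ \rho\big((A,B),(A',B')\big)=8(|B|-|B'|)+m\min\{\Gamma,|A'\setminus A|\}\,. \]
For a uniformly random set $S\subseteq[N]$ of size $\Gamma$, we define
\[ \X_0=\{(A,B):|A|\le k\text{ or }|B|\ge N/8\}\qquad\text{and}\qquad\X_S=\X_0\cup\{(S,S)\}\,. \]

\begin{enumerate}
\item \textit{In $\X_S$, only $(S,S)$ has small regret.}\\
Against $(A',B')$ with $|A'|\le k$, the solution $(S,S)$ loses at most $8\Gamma+mk=9\Gamma$. If $|B'|\ge N/8$, it loses at most $8\Gamma-N+m\Gamma=8\Gamma$. So $\OPT\le9\Gamma$. A solution with $|B|\ge N/8$ loses at least $N=m\Gamma$ against $(\emptyset,\emptyset)$. A solution with $|A|\le k$ loses at least $-8\Gamma+m(\Gamma-k)=(m-9)\Gamma$ against $(S,S)$. To achieve a factor below $(m-9)/9$, an algorithm must therefore return $(S,S)$.

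\item \textit{For fixed costs, $(S,S)$ is strictly cheaper than all of $\X_0$ with probability at most $2e^{-k/2}$.}\\
Let $\pmb{u}$ and $\pmb{v}$ be the costs of the risky and the safe items. Minimizing the cost means maximizing the \emph{saving} $u(A)-v(B)$. Replacing negative entries by zero does not decrease the saving of $(S,S)$. It does not increase the best saving in $\X_0$, as $\X_0$ is closed under shrinking $A$ and enlarging $B$. So we may assume that $\pmb{u},\pmb{v}\ge0$.

Let $K$ consist of $k$ indices with largest $u_i$, let $\theta=\min_{i\in K}u_i$, and let $\bar{u}_i=\min\{u_i,\theta\}$. The expectation of a convex function of a sample sum does not decrease if we sample with replacement instead \cite[Theorem~4]{Hoe63}. Using $e^\xi\le1+2\xi$ on $[0,1]$, we obtain for $\theta>0$ that
\[ \mathbb{E}\,e^{\bar{u}(S)/\theta}\le\Big(1+\frac{2\bar{u}([N])}{\theta N}\Big)^{\Gamma}\le\exp\Big(\frac{2\bar{u}([N])}{\theta m}\Big)\,. \]
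By Markov's inequality, $\bar{u}(S)\le\frac2m\bar{u}([N])+\frac{k\theta}{2}$ holds with probability at least $1-e^{-k/2}$. For $\theta=0$, it always holds. We have $\bar{u}([N])=k\theta+u([N]\setminus K)$ and $u(S)\le\bar{u}(S)+u(K)-k\theta$. As $m\ge4$, this event implies
\begin{equation}\label{eq:u}
u(S)\le\Big(1-\frac2m\Big)u(K)+\frac2m\,u([N])\,.
\end{equation}

Now let $B_0$ consist of $N/8$ indices with smallest $v_i$, and let $\mu=\max_{i\in B_0}v_i$. The expected size of $S\setminus B_0$ is $7\Gamma/8$. By Hoeffding's inequality \cite{Hoe63}, it is below $\Gamma/4$ with probability at most $\exp(-2(5/8)^2\Gamma)\le e^{-k/2}$. Otherwise,
\begin{equation}\label{eq:v}
v(S)\ge\frac{\mu\Gamma}{4}=\frac2m\cdot\frac{\mu N}{8}\ge\frac2m\,v(B_0)\,.
\end{equation}
By \eqref{eq:u} and \eqref{eq:v}, the saving of $(S,S)$ is at most a convex combination of the savings of $(K,\emptyset)$ and $([N],B_0)$. Both solutions belong to $\X_0$.

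\item \textit{The algorithm is unlikely to return $(S,S)$.}\\
We fix a deterministic solver for $\X_0$. The solver for $\X_S$ gives the same answer, unless $(S,S)$ is strictly cheaper. We fix the random bits of the algorithm and consider its run on $\X_0$, whose queries and output do not depend on $S$. By step~2, the run on $\X_S$ is identical, except with probability at most $2n^\kappa e^{-k/2}$. The fixed output equals $(S,S)$ with probability at most $1/\binom{N}{\Gamma}\le e^{-k/2}$. Averaging over the random bits shows that for some $S$, the algorithm returns $(S,S)$ with probability at most $(2n^\kappa+1)e^{-k/2}$. This tends to zero, because $n\le m^3$ for large $m$.
\end{enumerate}
The factor of the algorithm is thus at least $(m-9)/9$. As $m=\sqrt{n/(2k)}$ and $k=O(\log n)$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For min-max problems with budgeted uncertainty, a nominal solver gives an optimal solution, and for interval regret it gives a 2-approximation. We determined what it gives for budgeted regret: the factor $2-1/\Gamma$ for constant budgets, and $\Theta(\sqrt{n/\log n})$ in general. The obstacle in the second case is the adversarial problem. Whenever it can be solved for fractional solutions, one min-max problem with reduced deviations turns the randomized optimum into a 2-approximation. This yields constant factors for trees, paths and matchings. For cuts, no constant factor is possible under the planted clique hypothesis.

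Several questions remain. For matchings and general paths with exponentially large deviations, we only obtain $3+\varepsilon$. By Theorem~\ref{th:two}, a polynomial algorithm for minimum-cost perfect matching with one cardinality constraint would improve this to 2. The lower bound of Theorem~\ref{th:hard} holds for acyclic networks in which an item may label several arcs, so individual problems may admit better factors. Finally, our main method relies on the triangle inequality \eqref{eq:triangle}, and our results do not cover the additional balancing stage of \cite{GH21}.

\end{document}
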